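# Which Instance-level Relationships Allow Efficient Learning? A Dichotomy for Functions of Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when the supervision consists of relationships among the labels of several objects, of which must-links and cannot-links are the simplest examples. The labels come from a fixed finite set, and the label of an object is a function of a fixed number k of unknown conjunctions. The learner must output a labeling, of any form, that satisfies most future relationships drawn from an arbitrary distribution. We classify all families of relationship types that are closed under inference. If the family is preserved by a quasi-near-unanimity operation, learning takes polynomial time for every fixed k. Otherwise it is intractable once k reaches a constant depending on the number of labels, assuming local pseudorandom generators of polynomial stretch. For two labels, the same dichotomy holds for every finite family containing the must-link. We also show that finite families preserved by weak near-unanimity operations of all arities, including Horn clauses, can be learnt to any fixed accuracy in polynomial time.

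## 1 Introduction

A learner is sometimes told how the labels of several objects are related without being told the labels. Two genes may be known to share a function, one patient may be at a later stage than another, or one of three molecules may be active. Yip [24] studied such instance-level relationships in a query model, concentrating on must-links and cannot-links [23]. He showed that a learner who chooses the pairs can simulate membership queries, and he asked about other combinations of oracles and other types of relationships.

When the learner cannot choose the objects, that simulation is unavailable. Predicting the relationships is also not enough, because the predictions need not agree with any labeling. Yip observed this for the halving algorithm. In this article we ask which types of relationships allow a labeling to be found efficiently. We work with functions of k conjunctions, a classical class that is efficiently learnable from labeled examples [8].

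We begin with the definitions. The objects form the set $X=\{0,1\}^n$. Fix a finite label set $A$ and an integer $k$, and let $K=2^k$. There are $k$ unknown, possibly overlapping concepts $c_1,\dots,c_k$, each a conjunction of literals. The *target labeling* is

$$f(x)=\lambda\Big(\sum_{i:\,x\notin c_i}2^{i-1}\Big),$$

where $\lambda:\{0,\dots,K-1\}\to A$ is arbitrary and unknown.

A *type* is a nonempty relation $R\subseteq A^t$, written as a list of tuples. A *relationship* is an expression $((x_1,\dots,x_t),R)$, in which objects may repeat. A labeling $h:X\to A$ *satisfies* it if $(h(x_1),\dots,h(x_t))\in R$. It is *true* if $f$ satisfies it. The must-link is the equality relation, the cannot-link is its complement, and a labeled example has type $\{a\}$.

For a family $\Gamma$ of types we consider two oracles.

- **Passive relationship oracle (PR):** it returns a true relationship with type in $\Gamma$, drawn from a fixed unknown distribution. The objects within one relationship may be arbitrarily dependent. The *error* of $h$ is the probability that it violates such a relationship.
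- **Equivalence oracle (ER):** given a circuit for $h$, it returns a true relationship with type in $\Gamma$ that $h$ violates, or reports that there is none. An adversary chooses the counter-example.

We call $\Gamma$ *learnable for $k$ concepts* if an algorithm using only PR outputs, with probability $1-\delta$, a circuit $h$ of error at most $\epsilon$. Its running time must be polynomial in $n$, $1/\epsilon$, $1/\delta$ and the length of the longest relationship. The hypothesis need not have the form of the target.

A family is *closed under inference* if it contains the must-link and every type that can be defined from its members by conjunction and existential quantification. Such a family has types of every arity.

An operation $g:A^m\to A$ *preserves* $R$ if applying it coordinatewise to $m$ tuples of $R$ always gives a tuple of $R$. It is a *polymorphism* of $\Gamma$ if it preserves every type in $\Gamma$. For $m\ge3$, it is a *quasi-near-unanimity* operation if

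$$g(b,a,\dots,a)=g(a,b,\dots,a)=\dots=g(a,\dots,a,b)=g(a,\dots,a)\quad\text{for all }a,b.$$

It is a *near-unanimity* operation if this common value is $a$. Majority of three bits is the basic example.

Put $k_0=2+4\lceil\log_2|A|\rceil$. We prove the following.

1. If $\Gamma$ has a quasi-near-unanimity polymorphism, it is learnable for every fixed $k$. Polynomial time also suffices with ER alone (Theorem 1).
2. If $\Gamma$ is closed under inference and has no such polymorphism, it is not learnable for any $k\ge k_0$, assuming local pseudorandom generators (Theorem 2).
3. For two labels, the same hardness holds for every finite family that contains the must-link and has no such polymorphism (Theorem 3).
4. A finite family with weak near-unanimity polymorphisms of all arities can be learnt, for fixed $k$ and $\epsilon$, in time $n^{O(1/\epsilon)}$ (Theorem 4).

For example, each of the following families is learnable for every fixed $k$.

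- All relationships between two binary labels. They are preserved by majority.
- Identity, subset, superset, disjointness and exhaustiveness between the sets of concepts containing two objects [24, Section 8]. They are preserved by bitwise majority.
- Comparisons and bounds on differences between ordinal labels. They are preserved by the median.
- Binary labels, implications, and "at least one of these $t$ objects is positive", for fixed $t\ge2$. They are preserved by the function "at least two of $t+1$".

On the other hand, Theorem 3 applies to binary labels and must-links together with either the rule "if two given objects are positive, so is a third" or parities of three labels. Explicit systems of these relationships are easy to solve. The boundary for learning therefore differs from the boundary for satisfiability.

## 2 Related work

Conjunctions are learnable from labeled examples [22], and so are functions of a constant number of them [8]. For same/different labels on independently drawn objects, Bao et al. [4] relate pairwise error to classification error. Dependence within a relationship changes the problem. Auer, Long and Srinivasan [2] showed that multiple-instance learning of rectangles from arbitrarily dependent bags is as hard as learning DNF.

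The closest learning model is learning from label proportions with worst-case bags. For bags of size at most two, Saket [20] satisfied a 2/5 fraction of the bags when the target is a halfspace. He also proved that exceeding 1/2 by a constant, using a function of constantly many halfspaces, is NP-hard. Guruswami and Saket [15] proved that for a disjunction it is NP-hard to satisfy any constant fraction using a CNF with constantly many clauses. Weak learners for bags cannot in general be boosted [18]. The hardness results in [15, 20] restrict the hypothesis, whereas ours allow any circuit.

Our classification is in the tradition of Schaefer's theorem [21] and the use of polymorphisms in constraint satisfaction [16]. Dalmau [10] proved a learning dichotomy for a different problem, in which the constraint formula is itself the unknown concept.

Several ideas in our proofs come from earlier work. Dalmau and Krokhin [11] and Barto, Kozik and Willard [7] used finitely many levels of consistency to analyze majority and near-unanimity constraints. Lemmas 5–7 adapt their strategy and use an absorption theorem from [7]. Simplifying an arbitrary solution by Ramsey theory is the method of canonical functions [9], and Zhuk [26] used the Hales–Jewett theorem for a related purpose. Discarding the few variables that are unstable at a random level resembles a step in robust constraint satisfaction [6]. Our reduction follows the framework of Daniely and Vardi [12], and its gadgets are indicator problems in the sense of [16].

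The difficulty specific to learning is that there are exponentially many objects. A new object has to be labeled alone, without seeing the objects to which it will be related.

## 3 A general learning method

The learner keeps a list of small guesses about the target, and deletes guesses that the data refute. In this section we describe the deletions and show how a list can be turned into a labeling. We fix a constant $d$, to be chosen later, and for now treat $\lambda$ as known.

A *certificate* is a pair $(i,l)$, where $i\le k$ and $l$ is a literal. It is *valid* if $l$ occurs in $c_i$. It *excludes $x$ from $c_i$* if $l$ is false on $x$. A *guess* is a set of at most $kd$ certificates, and it is valid if all its members are valid. There are at most $(2kn+1)^{kd}$ guesses. A *state* is a nonempty family $\mathcal G$ of guesses that is closed under taking subsets.

A state determines a tree of depth $d$. The root carries the empty guess. A node of depth less than $d$ that carries $r$ has one child for each $r'\in\mathcal G$ with $r\subseteq r'$ and $|r'\setminus r|\le k$. The children are ordered lexicographically. Since $r'=r$ is allowed, every leaf has depth $d$.

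Each object $x$ assigns a *height* to each node $v$:

$$p_x(v)=\sum\{2^{i-1}:\text{ the guess at }v\text{ contains a certificate excluding }x\text{ from }c_i\}.$$

It is useful to isolate the properties of these functions. A *frame* is a finite rooted tree with ordered children and all leaves at depth $d$. For a function $p$ from its nodes to $\{0,\dots,K-1\}$, let $\mathrm{top}_p(v)$ be the maximum of $p$ on the subtree rooted at $v$. We call $p$ a *profile* if it is nondecreasing along branches and every non-leaf $v$ has a child $v'$ with $p(v')=\mathrm{top}_p(v)$.

**Property 1** *Every $p_x$ is a profile.*

**Proof.** Heights increase with the guess. Let $v$ carry $r$, and let a descendant carrying $r'$ attain $\mathrm{top}_{p_x}(v)$. For each concept from which $r'$ excludes $x$, add to $r$ one certificate of $r'$ that does so. The result is a subset of $r'$, so it belongs to $\mathcal G$. It is carried by a child of $v$ and has the same height as $r'$. □

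A node $v$ *settles* a profile $p$ if $p$ is constant on the subtree rooted at $v$. In that case $v$ *gives $p$ the label* $\lambda(p(v))$, and so does every descendant of $v$. Notice that a child attaining $\mathrm{top}_p(v)$ settles $p$.

A relationship $((p_1,\dots,p_t),R)$ among profiles is *refuted at* $v$ if $v$ is not a leaf, $v$ settles every $p_i$, and the labels it gives them form a tuple outside $R$. It is *accepted* if it is refuted at no node. We apply these terms to objects through their profiles.

**Lemma 1** *Suppose $\mathcal G$ contains every valid guess and $\lambda$ is correct. If a true relationship is refuted at $v$, the guess at $v$ is not valid.*

**Proof.** Suppose the guess is valid, and let $x$ be one of the objects. For each $c_i$ that does not contain $x$, add a valid certificate excluding $x$ from $c_i$. This gives a child $v'$ with $\lambda(p_x(v'))=f(x)$. Since $v$ settles $p_x$, it gives $x$ its true label. This holds for every object in the relationship, so the tuple of labels is in $R$, a contradiction. □

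Thus a true relationship that is not accepted lets the learner delete a guess and all its supersets. We now need a hypothesis that satisfies the accepted relationships.

Define the *reduced form* of a function $p$ at a node recursively. At a leaf $v$ it is $p(v)$. At any other node it consists of $p(v)$ and the list of distinct reduced forms at the children, in order of first occurrence. Write $\mathrm{red}(p)$ for the reduced form at the root. The number of possible reduced forms depends only on $K$ and $d$. Our hypothesis will be

$$h(x)=\rho(\mathrm{red}(p_x)),\tag{1}$$

where $\rho$ is a fixed finite table. It can be evaluated in time $n^{O(kd)}$.

To obtain $\rho$ we use Ramsey theory. Write $[M]=\{1,\dots,M\}$. A surjection $[M]\to[b]$ is *rigid* if the first preimages of $1,\dots,b$ appear in this order. The Graham–Rothschild theorem [14] states that for all $a\le b$ and $r$ there is an $M$ with the following property. For every $r$-coloring of the rigid surjections $[M]\to[a]$, there is a rigid $\psi:[M]\to[b]$ such that all $\sigma\circ\psi$, with $\sigma:[b]\to[a]$ rigid, have the same color.

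A map $\varphi:T'\to T$ of frames is *rigid* if it sends root to root and maps the children of each $v$ onto the children of $\varphi(v)$ by a rigid surjection. Then $\mathrm{red}(p\circ\varphi)=\mathrm{red}(p)$. Moreover, $v$ settles $p\circ\varphi$ exactly when $\varphi(v)$ settles $p$. Composition with $\varphi$ therefore takes profiles to profiles, and accepted relationships to accepted relationships.

**Lemma 2** *Let $T$ be the complete $b$-ary frame, and let $r\ge1$. There is a frame $T'$ such that, for every $r$-coloring $\chi$ of the functions $T'\to\{0,\dots,K-1\}$, some rigid $\varphi:T'\to T$ makes $\chi(p\circ\varphi)$ depend only on $\mathrm{red}(p)$.*

**Proof.** We use induction on the depth, for all $r$ at once. Depth zero is trivial. Let $T_1$ be the subtree at a child of the root of $T$, and let $\Sigma$ be the set of reduced forms of functions on $T_1$.

A word over $\Sigma$ factors uniquely as $\iota\circ\sigma$. Here $\sigma$ is a rigid surjection onto some $[a]$, and the injection $\iota$ lists the letters in order of first occurrence. Given a coloring of pairs (root height, word), color $\sigma$ by the vector of colors of $(\kappa,\iota\circ\sigma)$, over all $\kappa$ and $\iota$. Apply the Graham–Rothschild theorem successively for each $a\le\min(b,|\Sigma|)$. Rigid surjections compose, so later applications preserve what earlier ones achieved.

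We obtain an $M$ with the following property. For every $r$-coloring of $\{0,\dots,K-1\}\times\Sigma^M$, there is a rigid $\psi:[M]\to[b]$ such that the color of $(\kappa,u\circ\psi)$ depends only on $\kappa$ and the first-occurrence list of $u\in\Sigma^b$.

Give the root of $T'$ subtrees $T'_1,\dots,T'_M$, chosen in this order. Take $T'_i$ from the induction hypothesis for $T_1$ with $r^{N_i}$ colors. Here $N_i$ is the number of ways to choose a root height, functions on $T'_1,\dots,T'_{i-1}$, and $M-i$ functions on $T_1$.

Given $\chi$, choose rigid maps $\varphi_i:T'_i\to T_1$ for $i=M,\dots,1$. At step $i$, color a function on $T'_i$ by its vector of $\chi$-colors under these $N_i$ choices. Functions in the later positions are composed with the maps already chosen. At the end, the color of any function built from $\varphi_1,\dots,\varphi_M$ depends only on its root height and its word of $M$ reduced forms.

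Choose $\psi$ for this induced coloring. Let $\varphi$ map $T'_i$, by $\varphi_i$, to the subtree at child $\psi(i)$. This map has the required property. □

**Lemma 3** *Let $\mathcal C$ be a class of profiles closed under composition with rigid maps, and let $\Gamma$ be a family of types. Suppose that on every frame the profiles in $\mathcal C$ have a labeling that satisfies all accepted relationships among them with types in $\Gamma$. Then there is a single table $\rho$ such that $p\mapsto\rho(\mathrm{red}(p))$ is such a labeling on every frame.*

**Proof.** Fix $b$, and take $T'$ from Lemma 2 with $r=|A|$. Extend a satisfying labeling on $T'$ arbitrarily to a coloring $\chi$ of all functions. Then $p\mapsto\chi(p\circ\varphi)$ is a satisfying labeling on the complete $b$-ary frame, and it is given by a table $\rho_b$.

There are finitely many tables, so one table $\rho$ occurs for infinitely many $b$. Every frame is a rigid image of the complete $b$-ary frame for all large $b$. Hence $\rho$ works on every frame. □

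## 4 Labeling the profiles

By Lemma 3, it remains to prove that a satisfying labeling exists on each frame. Efficiency plays no role in this section. Fix a frame and a near-unanimity operation $g$ of arity $m$, and put $w=m-1$. We use the following standard fact [3].

**Property 2** *Let $g$ preserve a nonempty relation $R$. If a partial tuple agrees with some member of $R$ on every set of at most $w$ of its coordinates, then it extends to a member of $R$.*

Indeed, by induction choose $m$ members of $R$, each agreeing with the partial tuple except possibly at one coordinate, with these coordinates distinct. Then apply $g$.

For a tuple $\bar p$ of profiles and $j\le d-1$, consider the label tuples given to $\bar p$ by nodes of depth at most $j$ that settle all its entries. Let $P^j(\bar p)$ be the closure of this set under $g$. We call $j$ the *level*, and all levels below are understood to be at most $d-1$.

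The sets $P^j(\bar p)$ increase with $j$. Deleting or repeating coordinates keeps a tuple at the same level. If $(\bar p,R)$ is accepted and $g$ preserves $R$, then $P^{d-1}(\bar p)\subseteq R$.

**Property 3** *If $\bar a\in P^j(\bar p)$ and $p'$ is any profile, then $(\bar a,b)\in P^{j+1}(\bar p,p')$ for some $b$.*

**Proof.** If $\bar a$ is given by a node, pass to a child that settles $p'$. The set of tuples $\bar a$ that can be extended is closed under $g$. □

Repeated use of Property 3 costs one level per profile. The next lemma crosses a path of any length at a constant cost. This is where we use the bound on the number of concepts.

**Lemma 4** *Let $p_0,\dots,p_L$ be profiles, and let $(a,b)\in P^j(p_0,p_L)$. There are labels $a_0=a,a_1,\dots,a_L=b$ with $(a_i,a_{i+1})\in P^{j+2K}(p_i,p_{i+1})$ for every $i<L$.*

**Proof.** The pairs $(a,b)$ for which the conclusion holds form a set closed under $g$. We may therefore assume that $(a,b)$ is given by a node of depth at most $j$.

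Put $B_0=\{a\}$, and let $B_{i+1}$ be the image of $B_i$ under the relation $P^{j+2K}(p_i,p_{i+1})$. Suppose that $b\notin B_L$. We maintain a node $v$ and indices $s<t$ such that $v$ settles $p_s$ with a label in $B_s$, and settles $p_t$ with a label outside $B_t$. Initially $s=0$, $t=L$, and $v$ is the given node.

Give each $i$ with $s<i<t$ the score

$$2\,\mathrm{top}_{p_i}(v)+\mathbf 1\big[\lambda(\mathrm{top}_{p_i}(v))\in B_i\big].$$

The scores lie in $\{0,\dots,2K-1\}$ and cannot increase as $v$ descends. Let $H$ be the largest score.

- If $H$ is odd, take the last index $i$ with score $H$. Move to a child attaining $\mathrm{top}_{p_i}(v)$, and set $s=i$.
- If $H$ is even, take the first index $i$ with score $H$. Move to a child attaining $\mathrm{top}_{p_i}(v)$, and set $t=i$.

The invariant is preserved, and every remaining score is smaller than $H$. After at most $2K$ steps we have $t=s+1$. The node now gives a pair in $P^{j+2K}(p_s,p_{s+1})$ whose first label is in $B_s$ and whose second is outside $B_{s+1}$. This contradicts the definition of $B_{s+1}$. □

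We will label the profiles in $|A|$ stages. Put $\Delta=w^2+w+2K$. At a stage we have a level $j\ge1$, disjoint sets $U,W$ of profiles, and a labeling $F$ of $U$, such that:

- (a) $F(\bar p)\in P^j(\bar p)$ for every $\bar p\in U^w$;
- (b) $P^j(p)=P^{j+\Delta}(p)$ for every $p\in W$.

A *pattern* is a finite set of vertices, each named by a profile in $U\cup W$, together with edges that are $w$-tuples of distinct vertices. Names may repeat. We require that the vertex–edge incidence graph is a forest, that every vertex lies in an edge, and that a vertex named in $U$ lies in only one edge.

A *realization* assigns labels to the vertices so that each edge with names $\bar p$ receives a tuple in $P^{j+\Delta}(\bar p)$. The realizations of a pattern are closed under $g$.

**Lemma 5** *Choose at most $w$ vertices of a pattern, with names $\bar p$, and let $\bar a\in P^j(\bar p)$. Some realization gives these vertices the labels $\bar a$.*

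**Proof.** Let $Z$ be the smallest subforest of the incidence graph that contains the chosen vertices and connects those lying in the same component. At most $w$ nodes have degree three or more in $Z$. Call a vertex *special* if it is chosen, if it is such a branching node, or if it is adjacent in $Z$ to an edge that is a branching node.

There are at most $w^2$ special vertices besides the chosen ones. By Property 3, extend $\bar a$ to all special vertices at level $j+w^2$. The rest of $Z$ consists of internally disjoint paths between special vertices. Label these paths by Lemma 4.

For each edge in $Z$, its vertices in $Z$ now carry a tuple of level $j+w^2+2K$. Extend this tuple to the whole edge by Property 3, reaching level at most $j+\Delta$. These extensions do not conflict, because the incidence graph is a forest.

Process the remaining edges outward, starting anywhere in a component that has no chosen vertex. Each edge has at most one labeled vertex when it is reached. That vertex is either chosen or shared with an earlier edge. In the second case its name is in $W$. In both cases its label has level $j$, using (b) in the second. Property 3 then extends the label to the whole edge. □

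We need the following theorem of Barto, Kozik and Willard [7, Theorem 6]. An operation is *idempotent* if $g(a,\dots,a)=a$.

> **Absorption theorem.** Let $g$ be an idempotent operation on a finite nonempty set $S$, and let $C\subseteq B\subseteq S^t$ be preserved by $g$. Suppose that $C$ projects onto $S$ in every coordinate and that $B$ contains every constant tuple. Suppose also that $g$ returns a member of $C$ whenever all its arguments are in $B$ and all but at most one are in $C$. Then $C$ contains a constant tuple.

**Lemma 6** *Under (a) and (b), $F$ extends to $U\cup W$ so that $F(\bar p)\in P^{j+\Delta}(\bar p)$ for every $\bar p\in(U\cup W)^w$.*

**Proof.** Call a realization *faithful* if it agrees with $F$ at every vertex whose name is in the current domain of $F$. We extend $F$ one profile at a time, maintaining that every pattern has a faithful realization. Initially this follows from (a), Lemma 5 and Property 2.

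Let $p\in W$ be unlabeled. For a pattern with one marked vertex named $p$, consider the labels that this vertex takes in faithful realizations. Let $S$ be the intersection of these sets over all marked patterns.

Gluing marked patterns at their marked vertices gives another marked pattern, whose set is the intersection of theirs. Since $A$ is finite, $S$ is the set of a single marked pattern $Q$. In particular, $S$ is nonempty and closed under $g$. By (b), $S\subseteq P^j(p)$.

Take any pattern whose vertices named $p$ are $v_1,\dots,v_t$, with $t\ge1$. Attach a copy of $Q$ at each $v_i$. Let $C$ be the set of label tuples at $v_1,\dots,v_t$ in faithful realizations of the enlarged pattern. Let $B$ be the set of tuples in $S^t$ obtained from arbitrary realizations of it. Both sets are preserved by $g$, and $C\subseteq B$. We check the other hypotheses of the absorption theorem.

- Each projection of $C$ is contained in $S$ because of the attached copy of $Q$. It contains $S$ by the definition of $S$.
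- If $a\in S$, then $(a,\dots,a)\in P^j(p,\dots,p)$. Lemma 5 and Property 2 show that the constant tuple $(a,\dots,a)$ belongs to $B$.
- Applying $g$ to $m-1$ faithful realizations and one arbitrary realization gives a faithful realization, by near-unanimity.

Thus $C$ contains a constant tuple. Every pattern therefore has a faithful realization in which all vertices named $p$ share one label.

Some label works for all patterns. Otherwise, choose for each label a pattern on which it fails, and take their disjoint union to get a contradiction. Define $F(p)$ to be a label that always works.

When all of $W$ has been labeled, apply the invariant to the patterns with one edge. □

**Lemma 7** *Let $d=2+|A|\Delta$. On every frame there is a labeling of all profiles that satisfies every accepted relationship of arity at most $w$ whose type is preserved by $g$.*

**Proof.** Put $j_i=1+i\Delta$ for $0\le i\le|A|$. For each profile $p$, the sets $P^{j_i}(p)$ are nonempty, increasing subsets of $A$. Hence $P^{j_i}(p)=P^{j_{i+1}}(p)$ for some $i<|A|$. Put $p$ in $W_i$ for the first such $i$.

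Starting with $U=\emptyset$, apply Lemma 6 to $W_0,\dots,W_{|A|-1}$ in order. The resulting labeling satisfies $F(\bar p)\in P^{d-1}(\bar p)$ for every tuple of at most $w$ profiles. This implies the claim. □

## 5 Learning from counter-examples and passive learning

We now combine the results of the last two sections.

**Theorem 1** *Fix $A$ and $k$, and let $\Gamma$ have a quasi-near-unanimity polymorphism of arity $m$. A labeling that satisfies every true relationship with type in $\Gamma$ can be learnt in polynomial time from $n^{O(k|A|(m^2+2^k))}$ calls to ER. In particular, $\Gamma$ is learnable for $k$ concepts from PR.*

**Proof.** We first reduce to near-unanimity. Let $g$ be the given polymorphism, and put $e(a)=g(a,\dots,a)$. Choose $s\ge1$ such that the iterates satisfy $e^{2s}=e^s$, and put $A'=e^s(A)$. The polymorphism $e^{2s-1}\circ g$ restricts to a near-unanimity operation on $A'$.

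Replace each type $R\subseteq A^t$ by $R\cap A'^t$, and replace the target by $e^s\circ f$. True relationships remain true, and the new target is still a function of the same conjunctions. Any labeling that satisfies a restricted relationship satisfies the original one. We may thus assume that $g$ is a near-unanimity operation.

Take $d$ from Lemma 7. For each $\lambda$, Lemma 3 supplies a table $\rho$ that satisfies, on every frame, all accepted relationships of arity at most $w$ preserved by $g$. These tables do not depend on $n$ and are built into the algorithm.

Try the $|A|^K$ functions $\lambda$ in turn. For each one, start with all guesses and repeat the following steps.

1. Call ER with hypothesis (1). Stop if there is no counter-example.
2. Find a projection of the counter-example onto at most $w$ coordinates that the hypothesis still violates. One exists by Property 2. It is true, and its type is preserved by $g$.
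3. By the choice of $\rho$, this projection is not accepted. Find a node at which it is refuted, and delete the guess at that node together with all its supersets.
4. If the empty guess was deleted, move to the next $\lambda$.

For the correct $\lambda$, Lemma 1 shows that no valid guess is ever deleted, so the learner never moves past it. Each counter-example deletes at least one guess. There are therefore at most $|A|^K(2kn+1)^{kd}$ counter-examples, and each takes polynomial time to process.

For passive learning, use the standard simulation of equivalence queries [1]. Test the $i$-th hypothesis on $\lceil\epsilon^{-1}\ln(2^i/\delta)\rceil$ calls to PR. Use any violated relationship as the counter-example, and output the hypothesis if there is none. The probability of outputting a hypothesis of error greater than $\epsilon$ is at most $\sum_i\delta2^{-i}\le\delta$. □

## 6 Relationships that prevent efficient learning

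Our hardness results use the assumption of Daniely and Vardi [12].

> **Local generator assumption.** For every constant $s>1$ there are a constant $q$ and a predicate $\pi:\{0,1\}^q\to\{0,1\}$ with the following property. Choose $z\in\{0,1\}^n$ uniformly, and choose $n^s$ independent uniform $q$-tuples $I$ of distinct indices in $[n]$. No probabilistic polynomial-time algorithm distinguishes, with advantage greater than $1/3$, the pairs $(I,\pi(z_I))$ from the pairs $(I,\beta)$ in which the bits $\beta$ are independent and uniform.

We may take $q\ge2$, since a predicate of one bit is insecure.

A *trap of order $q$* for $\Gamma$ consists of a finite system of constraints with types in $\Gamma$, disjoint groups $E_y$ of these constraints, and assignments $\sigma_y$, both indexed by $y\in\{0,1\}^q$. It must satisfy three conditions.

1. The system has no solution.
2. The assignment $\sigma_y$ satisfies every constraint outside $E_y$.
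3. For each variable $u$, there are subcubes $Q_1,Q_2$ of $\{0,1\}^q$ and a table $\tau:\{0,1\}^2\to A$ such that $\sigma_y(u)=\tau(\mathbf 1[y\in Q_1],\mathbf 1[y\in Q_2])$ for all $y$.

**Lemma 8** *Suppose $\Gamma$ contains the must-link and has traps of every order $q\ge2$. Under the local generator assumption, $\Gamma$ is not learnable for any $k\ge k_0$.*

**Proof.** Suppose there is a learner, and fix $\delta=1/10$. There is an integer $\alpha$ such that, for any fixed $\epsilon$ and any fixed finite set of types, the learner takes time $O(n^\alpha)$ on objects with $O(n)$ attributes. Only the implied constant depends on $\epsilon$ and the types. Take $q$ and $\pi$ from the assumption with $s=\alpha+1$. Take a trap of order $q$, and let $M$ be its number of constraints.

For a variable $u$ and a tuple $I=(i_1,\dots,i_q)$, define an object $x(u,I)$ as follows. It has attributes $\xi_{t,i,b}$ for $t\in\{1,2\}$, $i\in[n]$ and $b\in\{0,1\}$. Set $\xi_{t,i,b}=1$ exactly when $i=i_l$ for some $l$ and the subcube $Q_t$ of $u$ requires $y_l=b$. A further $4\lceil\log_2|A|\rceil$ attributes encode the table $\tau$ of $u$.

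For a seed $z$, define

$$c_t=\bigwedge_{i\in[n]}\neg\,\xi_{t,i,1-z_i}\qquad(t=1,2).$$

Then $x(u,I)\in c_t$ exactly when $z_I\in Q_t$. Add one single-literal conjunction for each bit of the table. A function of these $k_0$ conjunctions gives a target $f_z$ with

$$f_z(x(u,I))=\sigma_{z_I}(u).$$

Convert each input pair $(I,\beta)$ into a relationship. Choose a constraint of the trap uniformly. If it belongs to a group $E_y$ with $\pi(y)=\beta$, output a must-link between a fixed object and itself. Otherwise output the chosen constraint, with each variable $u$ replaced by $x(u,I)$.

Suppose $\beta=\pi(z_I)$. The only constraints that $\sigma_{z_I}$ can violate belong to $E_{z_I}$, and these are never output. Thus, given $z$, we are simulating a PR oracle for $f_z$.

Suppose instead that $\beta$ is uniform. For any labeling $h$ and any $I$, the assignment $u\mapsto h(x(u,I))$ violates some constraint, because the trap has no solution. That constraint is chosen and output with probability at least $1/(2M)$. Every labeling therefore has error at least $1/(2M)$.

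Run the learner with $\epsilon=1/(8M)$, stopping it if it exceeds its time bound. Test its output on $n$ fresh relationships, and accept if the observed error is below $1/(4M)$. For large $n$ this uses fewer than $n^s$ input pairs. We accept with probability at least $9/10-o(1)$ in the first case and $o(1)$ in the second, contradicting the assumption. □

We now build a trap from the absence of a quasi-near-unanimity polymorphism. We use Geiger's theorem [13]: a family on a finite set that is closed under inference contains every nonempty relation preserved by all its polymorphisms.

**Theorem 2** *Let $\Gamma$ be a family of types on a finite label set that is closed under inference. If $\Gamma$ has a quasi-near-unanimity polymorphism, it is learnable for every fixed $k$. Otherwise, under the local generator assumption, it is not learnable for any $k\ge k_0$.*

**Proof.** The first statement is Theorem 1. For the second, fix $q\ge2$. Put $m=2^q$, and index the arguments of an $m$-ary operation by $y\in\{0,1\}^q$.

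Introduce a variable $u_a$ for each constant tuple $(a,\dots,a)\in A^m$. For $a\ne b$, introduce a variable $u_{y,a,b}$ for the tuple that has $b$ in position $y$ and $a$ elsewhere.

Let $R$ consist of the lists of values taken on these tuples by the $m$-ary polymorphisms of $\Gamma$. Polymorphisms are closed under composition, so all of them preserve $R$. Hence $R\in\Gamma$. Impose $R$ on the variables, and let $E_y$ consist of the must-links $u_{y,a,b}=u_a$.

A solution would be the restriction of a quasi-near-unanimity polymorphism, so there is none. Let $\sigma_y$ be the list of values of the projection onto argument $y$. It satisfies $R$ and every must-link outside $E_y$. Finally, $\sigma_y(u_a)=a$, while $\sigma_y(u_{y',a,b})$ depends only on whether $y=y'$. This is a trap, and Lemma 8 applies. □

If $\Gamma$ also contains every type $\{a\}$, its polymorphisms are idempotent. By the Baker–Pixley theorem [3], the criterion then has a simple meaning. There must be a constant $w$ such that every type in $\Gamma$ is the conjunction of its projections onto at most $w$ coordinates.

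The trap above uses a type of large arity. For finite families we use a binary tree instead. Call a set $\mathcal B$ of binary polymorphisms *additive* if the following conditions hold.

- For every unary polymorphism $e$, the operation $(a,b)\mapsto e(a)$ is in $\mathcal B$, and $(a,b)\mapsto e(b)$ is not.
- For every ternary polymorphism $g$, if $g(a,b,a)$ and $g(a,a,b)$ are in $\mathcal B$ as operations of $(a,b)$, then so is $g(a,b,b)$.

**Lemma 9** *A finite family that contains the must-link and has an additive set has traps of every order.*

**Proof.** An unknown operation can be represented by one variable for each entry of its table. Finitely many constraints with types in $\Gamma$ then say that it is a polymorphism.

Represent in this way a unary operation $e$, a binary operation $\phi_v$ for every binary string $v$ of length at most $q$, and a ternary operation $g_v$ for every string of length less than $q$. For all $a,b\in A$, impose the must-links

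$$\phi_{v0}(a,b)=g_v(a,b,a),\qquad \phi_{v1}(a,b)=g_v(a,a,b),\qquad \phi_v(a,b)=g_v(a,b,b),$$

and $\phi_\emptyset(a,b)=e(b)$. For $y\in\{0,1\}^q$, let $E_y$ consist of the must-links $\phi_y(a,b)=e(a)$.

In a solution, every $\phi_y$ would be in $\mathcal B$. By induction up the tree, so would $\phi_\emptyset$. This contradicts $\phi_\emptyset(a,b)=e(b)$, so there is no solution.

Define $\sigma_y$ as follows. Let $e$ be the identity. Let $\phi_v$ be the second projection if $v$ is a prefix of $y$, and the first projection otherwise. Let $g_v$ be the second projection if $v0$ is a prefix of $y$, the third if $v1$ is a prefix of $y$, and the first otherwise.

Only constraints in $E_y$ are violated. Each table entry is determined by at most two prefix tests on $y$, and a prefix test is membership in a subcube. □

**Theorem 3** *Let $\Gamma$ be a finite family containing the must-link, and assume local generators.*

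1. *If $\Gamma$ has an additive set, it is not learnable for any $k\ge k_0$.*
2. *If $|A|=2$ and $k\ge6$, then $\Gamma$ is learnable for $k$ concepts if and only if it has a quasi-near-unanimity polymorphism.*

**Proof.** The first statement follows from Lemmas 8 and 9. For the second, Theorem 1 gives one direction.

Suppose there is no quasi-near-unanimity polymorphism. Then no polymorphism is constant or a near-unanimity operation. By Post's classification [19], the polymorphisms of such a finite Boolean family are all disjunctions of variables, or all conjunctions of variables, or all affine.

Let $\mathcal B$ be the set of binary polymorphisms that do not depend on their second argument. The first condition for additivity holds because no unary polymorphism is constant. In each of the three cases, if $g(a,b,a)$ and $g(a,a,b)$ are independent of $b$, then $g$ depends only on its first argument. Hence $\mathcal B$ is additive. □

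## 7 Learning to a fixed accuracy

The accuracy used in Lemma 8 depends on the size of the trap. For many hard families this dependence is necessary.

An idempotent operation is a *weak near-unanimity* operation if $g(b,a,\dots,a)=\dots=g(a,\dots,a,b)$ for all $a,b$. For finite families containing all labels, having such polymorphisms of every arity $m\ge3$ characterizes solvability by local consistency [5]. Horn clauses are an example, since they are preserved by conjunctions.

Consider a constraint system with a nonempty domain for each variable, in which every constraint projects onto the domains of its variables. It is *cycle-consistent* if every value of every variable extends around every closed walk through that variable and returns to itself. Each step of the walk uses the projection of one constraint onto two variables. Kozik's theorem [17] (see also [25]) says that a cycle-consistent system has a solution if its domains and constraints are preserved by weak near-unanimity operations of every arity $m\ge3$.

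**Theorem 4** *Let $\Gamma$ be finite and have weak near-unanimity polymorphisms of every arity $m\ge3$. For fixed $k$ and $\epsilon$, a labeling of error at most $\epsilon$ can be learnt from PR, with probability $1-\delta$, in time $n^{O(1/\epsilon)}\mathrm{poly}(1/\delta)$. The constant in the exponent depends only on $A$, $\Gamma$ and $k$.*

**Proof.** Let $t\ge2$ bound the arities in $\Gamma$. Put

$$\Delta'=2K+t,\qquad J=\lceil4t|A|/\epsilon\rceil,\qquad d=2+J\Delta',\qquad j_i=1+i\Delta'.$$

Define $P^j$ by closure under all the given polymorphisms. Property 3 and Lemma 4 still hold, since their proofs did not use near-unanimity.

For $0\le i<J$, call a profile $p$ *$i$-stable* if $P^{j_i}(p)=P^{j_{i+1}}(p)$. This property is preserved by composition with rigid maps. Each profile is $i$-stable for all but fewer than $|A|$ values of $i$.

On a given frame, form a system whose variables are the $i$-stable profiles, with domains $P^{j_i}(p)$. Impose $P^{j_{i+1}}(\bar p)$ on each tuple of at most $t$ distinct variables. By stability and Property 3, every constraint projects onto the domains.

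For a closed walk through $p$ and a value $a$, apply Lemma 4 to $(a,a)\in P^{j_i}(p,p)$. Extend each resulting pair to the constraint used at that step, by Property 3. This proves cycle consistency.

The system has a solution by Kozik's theorem. Lemma 3 now gives a table $\rho_i$ that satisfies, on every frame, all accepted relationships with types in $\Gamma$ among $i$-stable profiles.

The learner draws a sample and deletes guesses until every sampled relationship is accepted. It moves to the next $\lambda$ if the empty guess is deleted. By Lemma 1 this process succeeds. There are at most $|A|^K2^{(2kn+1)^{kd}}$ choices of $\lambda$ and state. A union bound shows that a sample of size $n^{O(d)}\log(2/\delta)$ suffices for the following: with probability $1-\delta/2$, the final state accepts a fresh relationship with probability at least $1-\epsilon/4$.

For uniformly random $i$, a given relationship contains a profile that is not $i$-stable with probability at most $t|A|/J\le\epsilon/4$. Thus one of the $J$ hypotheses $x\mapsto\rho_i(\mathrm{red}(p_x))$ has error at most $\epsilon/2$. Estimate all their errors to within $\epsilon/4$ on a fresh sample, and return the best. □

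## 8 Discussion and future work

The classification is complete for families closed under inference, and for finite families on two labels that contain the must-link. It is not complete for finite families on three or more labels. A family with neither a quasi-near-unanimity polymorphism nor an additive set is covered by neither Theorem 1 nor Theorem 3. Lemma 4 suggests that the remaining cases are related to constraint satisfaction in nondeterministic logarithmic space. Horn clauses and linear equations are the conjectured obstacles there as well (see [7]).

Some lower bound on $k$ is needed in the hardness results. If the label is the value of a single conjunction, Horn relationships can be handled by starting with the most specific conjunction and generalizing only when forced. We have not optimized $k_0$. We also do not know whether parity relationships allow polynomial-time learning at every fixed accuracy.

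The algorithms establish complexity bounds and are not practical. Their exponent grows exponentially with $k$, and the tables supplied by Ramsey theory are very large. It would be useful to find explicit tables for the common relationship types. Noisy oracles are another natural direction.

## 9 Summary and conclusion

We have studied learning a function of a fixed number of conjunctions from relationships among labels, under an arbitrary distribution. A quasi-near-unanimity polymorphism is sufficient for polynomial-time learning. The learner deletes refuted guesses and labels each object through a constant-size summary of the guesses that remain.

Assuming local pseudorandom generators and at least $k_0$ conjunctions, the same condition is necessary for every family closed under inference, and for every finite Boolean family containing the must-link. In these settings, whether relationships allow efficient learning is decided by one algebraic property of their types.
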